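\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\veps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\qed}{\hfill$\Box$}

\title{Recovering Tail Behaviour from Halfspace Depths:\\ A Tauberian Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
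We ask what the asymptotic behaviour of halfspace depth implies about a distribution on which nothing else is assumed. The main result is a Tauberian theorem. Suppose that the normalised depth regions converge to a homothetic family with extreme value index $\gamma<1$, or with $\gamma=1$ if the limit regions are bounded. Then the normalised tail probability of a halfspace converges to the largest limiting depth in that halfspace. Consequently, for non-integer $\alpha>1$, multivariate regular variation of index $\alpha$ with a full limit measure is equivalent to regular variation of the depth. For light tails, the depth determines the Poisson limit of the sample cloud. The heavy-tailed result is sharp: for every tail index $\alpha<1$, and for every non-scalar matrix exponent, we construct two distributions with the same depth function, only one of which varies regularly with that exponent. We also give a sample version of the equivalence.
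\end{abstract}

\section{Introduction}

Depth functions order multivariate observations from the centre outwards, without reference to a model. The best known is the halfspace depth of Tukey \cite{Tukey}; see \cite{DG} for its basic properties and \cite{NSW} for its links with convex geometry. Points of small depth are the extreme ones, which makes the depth a natural tool for the study of multivariate tails.

Most results in this direction go from the tail to the depth. Einmahl, Li and Liu \cite{ELL} and He and Einmahl \cite{HE} assume multivariate regular variation (MRV) and use it to extrapolate the depth beyond the data. In particular, \cite[Proposition~2]{HE} shows that the depth of an MRV distribution is regularly varying. Singha, Kratz and Vadlamani \cite{SKV} obtain decay rates for population and empirical depths, under light as well as heavy tails. More recent work relates depth regions to extreme geometric quantiles \cite{SKV26}, or proposes another depth designed for heavy tails \cite{CFMS}.

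The inverse problem is raised in \cite{SKV}: one observes how the depth decays, and wants to infer the tail of the distribution. The authors give an exploratory procedure for it, and caution that MRV has to be verified separately before a depth-based tail analysis is carried out \cite[Section~4.2]{SKV}. This leads to the question studied here. \emph{Is regular variation a property of the halfspace depth?}

There are two obstacles. First, the depth is an infimum, and may ignore a whole open set of halfspaces. It characterises empirical measures \cite{SR} and distributions with smooth depth contours \cite{KZ}, but Nagy \cite{Nagy} showed that it does not characterise distributions in general. Second, even the tails of all linear combinations need not determine the multivariate tail. This second obstacle is well understood. Regular variation of all linear combinations, with a common normalisation, implies MRV when the index is not an integer \cite{BDM} or the vector is non-negative \cite{BL}, but not in general \cite{HL,BL}.

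We determine when the first obstacle disappears in the tail. Under power normalisation, regular variation of the depth forces that of the halfspace probabilities if and only if the normalisation is the same in all directions and the tail index satisfies $\alpha\ge1$. For non-integer $\alpha>1$, this gives a converse to the proposition of He and Einmahl, and recovers the spectral measure from the depth. The positive result is a special case of a theorem that also covers light and bounded tails, under arbitrary affine normalisations. It needs no density, no moment condition and no smoothness of the contours.

Our proof starts from the observation behind \cite{KZ}: the depth controls the mass of a halfspace tangent to a depth region at a smooth point. To reach the other halfspaces, we use barycentres of sets of given mass, that is, the zonoid regions of Koshevoy and Mosler \cite{KM}. This step is close in spirit to the result of Imamura and Kato \cite{IK} that, for integrable risks, Value-at-Risk can be subadditive at all levels only if it is additive. That principle fails for Pareto risks of index one \cite{CEW}. The critical case $\alpha=1$ therefore needs another argument, in which two boundary terms, at the origin and at infinity, are shown to cancel.

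{\it Notation.} We work in $\real^d$, $d\ge2$, with Euclidean norm $\|\cdot\|$ and unit sphere $S^{d-1}$. Halfspaces are closed unless stated otherwise, and $H(u,a)=\{x:\ip ux\ge a\}$. A convex body is a compact convex set with non-empty interior. We write $h_K(u)=\sup_{x\in K}\ip ux$ for the support function of $K$ and, if $0\in K$, $\rho_K(x)=\sup\{r\ge0:rx\in K\}$ for its radial function. The vector $X$ has law $\pr$, and $RV_{-\alpha}$ is the class of positive functions that vary regularly at infinity with index $-\alpha$.

{\it Structure of the paper.} Section~\ref{sec:pop} states the Tauberian theorem, its consequences for heavy and light tails, and its sharpness. Section~\ref{sec:emp} gives the sample version. The proofs are gathered in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes. The MRV framework and the known results that we use are recalled in Appendices~\ref{app:mrv} and~\ref{app:tools}.

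\section{Halfspace depth and tail behaviour}\label{sec:pop}

For a finite measure $\mu$ on $\real^d$, the halfspace depth and the depth regions are
$$
HD(x,\mu)=\inf\{\mu(H):H\text{ a halfspace},\ x\in H\},\qquad D_s(\mu)=\{x:HD(x,\mu)\ge s\}.
$$
The regions are convex. The centrepoint theorem (Appendix~\ref{app:tools}, (B1)) gives, for every halfspace $H$,
\begin{equation}\label{eq:crude}
\frac{\pr(H)}{d+1}\le\sup_{x\in H}HD(x,\pr)\le\pr(H).
\end{equation}
So the depth always reveals the order of magnitude of each directional tail. However, a constant factor is enough to hide both the failure of regular variation and the extremal dependence structure. We want to know when the upper bound in \eqref{eq:crude} becomes an equality in the tail.

We first describe the limits that we consider. They mirror the three univariate extreme value types.

\begin{definition}\label{def:profile}
Let $K\subset\real^d$ be a closed convex set that has non-empty interior and contains no line. A \emph{profile} with shape $K$ and index $\gamma\in\real$ is a strictly decreasing family of sets $(K_s)_{s>0}$ of the form
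$$
K_s=s^{-\gamma}K\quad(\gamma\ne0),\qquad K_s=K-(\log s)\,v\quad(\gamma=0,\ v\in\real^d).
$$
Its \emph{limit depth} is $\la(x)=\sup\{s:x\in K_s\}\in[0,\infty]$, with $\sup\emptyset=0$. The depth of $\pr$ is \emph{attracted} to the profile if there are invertible affine maps $A_t$ such that
\begin{equation}\label{eq:attr}
\lim_{t\to\infty}t\,HD(A_tx,\pr)=\la(x)\qquad\text{for all $x$ in a dense subset of }\real^d.
\end{equation}
\end{definition}

Let $U$ be the set of $u\ne0$ such that $K\cap H(u,a)$ is bounded for every $a$. Equivalently, $\ip uy<0$ for every non-zero recession direction $y$ of $K$. This is a non-empty open cone, and $U=\real^d\setminus\{0\}$ if $K$ is bounded. We call $H(u,a)$ \emph{admissible} if $u\in U$ and, in the case $\gamma>0$, also $a>0$.

The strict monotonicity of the profile has the following consequences for $u\in U$. If $\gamma>0$, then $0\in K$, so $h_K(u)\ge0$. If $\gamma=0$, then $-v$ is a non-zero recession direction, so $\ip uv>0$. If $\gamma<0$, then every point of $K$ is a non-zero recession direction, so $h_K(u)<0$. For admissible halfspaces we obtain
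\begin{equation}\label{eq:Lambda}
\Lambda(u,a):=\sup_{x\in H(u,a)}\la(x)=\sup\{s:h_{K_s}(u)\ge a\}=
\begin{cases}
(h_K(u)/a)^{1/\gamma},&\gamma>0,\\
\exp\{(h_K(u)-a)/\ip uv\},&\gamma=0,\\
(a/h_K(u))_+^{1/|\gamma|},&\gamma<0.
\end{cases}
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\pr$ be any probability measure on $\real^d$ whose depth is attracted to a profile with shape $K$ and index $\gamma$. Assume one of the following:
\begin{itemize}
\item[(i)] $\gamma<1$;
\item[(ii)] $\gamma=1$ and $K$ is bounded;
\item[(iii)] $K$ has a unique supporting hyperplane at each boundary point.
\end{itemize}
Then, for every admissible halfspace $H$,
$$
\lim_{t\to\infty}t\,\pr(A_tH)=\sup_{x\in H}\la(x).
$$
\end{theorem}

Case (iii) is an asymptotic form of the theorem of \cite{KZ}. The substance lies in (i) and (ii), where $K$ may have corners.

\medskip
{\it Heavy tails:} Here $\gamma=1/\alpha$, and we use the normalisation of \cite{HE,SKV}. Convergence in $M_0$ and full measures are defined in Appendix~\ref{app:mrv}.

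\begin{theorem}\label{thm:heavy}
Let $\alpha\ge1$ and $V\in RV_{-\alpha}$. For any probability measure $\pr$ on $\real^d$, the following are equivalent.
\begin{itemize}
\item[(a)] There is a convex body $K\ni0$ such that $HD(tx,\pr)/V(t)\to\rho_K(x)^\alpha$ for all $x$ in a dense set.
\item[(b)] For every $u\neq0$, the ratio $\pr(\ip uX\ge t)/V(t)$ has a finite limit $\ell(u)$, and $\ell(u)+\ell(-u)>0$.
\end{itemize}
In that case there is a finite measure $\sigma$ on $S^{d-1}$ such that
\begin{equation}\label{eq:zonoid}
\ell(u)=h_K(u)^\alpha=\int_{S^{d-1}}\ip u\theta_+^\alpha\,\sigma(d\theta),\qquad\frac{\pr(\|X\|>t)}{V(t)}\longrightarrow\sigma(S^{d-1}).
\end{equation}
If $\alpha$ is not an integer, or if $\pr$ is supported on $[0,\infty)^d$, then (a) and (b) are also equivalent to
\begin{itemize}
\item[(c)] $\pr(t\,\cdot)/V(t)$ converges in $M_0$ to a full measure $\nu$.
\end{itemize}
In both situations, $\nu$ is determined by $\alpha$ and $K$.
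\end{theorem}

The implication (c)$\Rightarrow$(a) is essentially \cite[Proposition~2]{HE}, and (b)$\Rightarrow$(c) is due to \cite{BDM,BL}. What is new is that (a) implies the other two statements.

\begin{remark}\label{rk:heavy}~
\begin{enumerate}
\item Suppose that $HD(tx,\pr)/V(t)$ has some finite positive limit $\la(x)$ at every $x\ne0$. Then (a) holds automatically. Indeed, $\la$ is homogeneous of degree $-\alpha$ and, with $\la(0)=\infty$, has convex upper level sets. Hence $\la^{-1/\alpha}$ is the gauge of a convex body.
\item Formula \eqref{eq:zonoid} lists all possible shapes in (a); each of them occurs, by (c)$\Rightarrow$(b)$\Rightarrow$(a), which holds for all $\alpha\ge1$. For instance, if $\alpha>1$ and $K=-K$, then $h_K$ is an $L^\alpha$ norm, hence strictly convex. So no distribution satisfies $HD(x,\pr)\sim\|x\|_\infty^{-\alpha}$ with $\alpha>1$. For $\alpha=1$ the cube does occur, with independent Cauchy coordinates.
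\item For $1<\alpha<2$, statement (c) characterises the domains of attraction of full $\alpha$-stable laws \cite{Rva}. Membership of these domains is therefore a property of the depth.
\end{enumerate}
\end{remark}

The restriction to non-integer $\alpha$ is needed, as the construction of \cite{HL,BL} shows.

\begin{example}\label{ex:integer}
\textnormal{Let $\alpha=k$ be a positive integer and $Y(\theta)=\operatorname{Re}(\theta_1+i\theta_2)^{k+2}$. This spherical harmonic has the parity of $k$ and is orthogonal to the polynomials of degree at most $k$. Hence $\int\ip u\theta_+^kY\,d\theta=\frac12\int\ip u\theta^kY\,d\theta=0$. Let $X=R\Theta$, where $\pr(R>r)=r^{-k}$ for $r\ge1$ and, given $R=r$, the direction $\Theta$ has density $1+\sin(\log\log(er))\,Y$ with respect to the uniform law. The limit points of $t^k\pr(t\,\cdot)$ have the spectral densities $1+cY$, $c\in[-1,1]$, and they all agree on halfspaces avoiding the origin. Thus (b) and (a) hold, while (c) fails.}
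\end{example}

{\it Light tails:} When $\gamma\le0$, the analogue of MRV is the convergence of $t\,\pr(A_t\,\cdot)$ to an excess measure, as studied by Balkema and Embrechts \cite{BE}. In this regime there is no exceptional index.

\begin{theorem}\label{thm:light}
Suppose that the depth of $\pr$ is attracted to a profile with $\gamma\le0$. There is exactly one Radon measure $\nu$ on $\real^d$ such that $\nu(H)=\sup_H\la$ for all admissible $H$, and $t\,\pr(A_t\,\cdot)\to\nu$ vaguely.
\end{theorem}

By \cite[Proposition~3.21]{Res}, the normalised sample cloud $\{A_n^{-1}X_1,\dots,A_n^{-1}X_n\}$ of an i.i.d.\ sample then converges in law to the Poisson process with intensity $\nu$.

\begin{example}\label{ex:gauss}
\textnormal{Assume only that $HD(x,\pr)\sim1-\Phi(\|x\|)$ as $\|x\|\to\infty$, where $\Phi$ is the standard normal distribution function. Write $x=(x',y)\in\real^{d-1}\times\real$ and set $A_tx=(x',a_t+y/a_t)$, where $1-\Phi(a_t)=1/t$. Then \eqref{eq:attr} holds with $\gamma=0$ and $\la(x)=\exp(-y-\|x'\|^2/2)$. The product of the standard normal law in $x'$ and of $e^{-y}dy$ has the halfspace masses \eqref{eq:Lambda}, so it is the measure $\nu$. Therefore, if $X=(X',Z)$, the conditional law of $(X',a(Z-a))$ given $Z\ge a$ converges, as $a\to\infty$, to that of a standard normal vector and an independent unit exponential variable.}
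\end{example}

{\it Sharpness:} Two restrictions remain in Theorem~\ref{thm:heavy}: the index is at least one, and it is the same in all directions. Tails of different weights in different directions are described by the normalisations $t^E=\exp(E\log t)$ of operator regular variation \cite{MS}. For example, $E=\operatorname{diag}(1/\alpha_1,\dots,1/\alpha_d)$ corresponds to marginal tail indices $\alpha_1,\dots,\alpha_d$. Neither restriction can be removed.

\begin{theorem}\label{thm:sharp}
Let $E$ be a real $d\times d$ matrix whose eigenvalues have positive real parts. The following are equivalent.
\begin{itemize}
\item[(a)] Whenever $\Q$ is a probability measure such that $t\,HD(t^Ex,\Q)$ has a finite positive limit for all $x\ne0$, the quantity $t\,\Q(t^EH)$ converges for every halfspace $H\not\ni0$.
\item[(b)] $E=I/\alpha$ for some $\alpha\ge1$.
\end{itemize}
If (b) fails, there are absolutely continuous probability measures $\pr$ and $\Q$ with
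$$HD(x,\pr)=HD(x,\Q)\qquad\text{for all }x\in\real^d,$$
such that $t\,\pr(t^E\cdot)$ converges in $M_0$ to a full measure, whereas $\Q$ violates (a). When $E=I/\alpha$ with $\alpha<1$, the measure $\pr$ is MRV and $\Q$ is not.
\end{theorem}

In particular, the Tauberian property is lost as soon as two marginal tail indices differ, however large they are.

\section{Empirical halfspace depth}\label{sec:emp}

Let $\pr_n$ be the empirical measure of an i.i.d.\ sample of size $n$ from $\pr$. Theorem~3.5 of \cite{SKV} shows that, under MRV and some further conditions, the normalised empirical depth along rays converges almost surely. The next result reverses this implication.

\begin{corollary}\label{cor:emp}
Let $\alpha\ge1$ and $V\in RV_{-\alpha}$. Let $t_n\uparrow\infty$ satisfy $t_{n+1}/t_n\to1$ and $nV(t_n)/\log n\to\infty$. Statements (a) and (b) of Theorem~\ref{thm:heavy} hold if and only if there is a convex body $K\ni0$ such that, for all $x$ in a dense set,
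\begin{equation}\label{eq:emp}
\frac{HD(t_nx,\pr_n)}{V(t_n)}\longrightarrow\rho_K(x)^\alpha\qquad\text{almost surely}.
\end{equation}
If $\alpha$ is not an integer, or if the data are non-negative, this is also equivalent to (c).
\end{corollary}

The conditions on $t_n$ are met by $t_n=n^{\beta/\alpha}$ with $0<\beta<1$. In the cases covered by the last sentence of the corollary, MRV is thus not an additional hypothesis behind the convergence of the depth curves: it follows from that convergence.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Set $\Omega=\{\la<\infty\}=\real^d\setminus\bigcap_sK_s$. This open set contains all admissible halfspaces. Hence $\Omega=\real^d$ if $\gamma\le0$, while $\Omega=\real^d\setminus\{0\}$ if $\gamma>0$ and $K$ is bounded. By affine invariance, $t\,HD(A_tx,\pr)$ is the depth of $x$ for the measure $t\,\pr(A_t\,\cdot)$. So it is enough to prove the following statement.

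\begin{proposition}\label{prop:core}
Consider a profile satisfying (i), (ii) or (iii). Let $\mu_n$ be finite measures such that $HD(x,\mu_n)\to\la(x)$ for all $x$ in a dense set $S$. Then $(\mu_n)$ is vaguely relatively compact on $\Omega$. For each of its limit points $\nu$ and every admissible halfspace,
$$\lim_{n\to\infty}\mu_n(H(u,a))=\nu(H(u,a))=\Lambda(u,a).$$
\end{proposition}

The proof has five steps. We write $D_s^n=D_s(\mu_n)$.

\medskip
{\it Step 1: convergence of the regions.} We claim that, for every $s>0$,
\begin{itemize}
\item[(R1)] every compact subset of $\inte K_s$ lies in $D_s^n$ for large $n$;
\item[(R2)] every compact set disjoint from $K_s$ is disjoint from $D_s^n$ for large $n$.
\end{itemize}
It suffices to treat a neighbourhood of a point $x$. The form of the profile shows that $\la>s$ on $\inte K_s$ and $\la<s$ outside $K_s$.

If $x\in\inte K_s$, then $x$ is interior to a simplex with vertices in $S\cap\inte K_s$. These vertices eventually belong to the convex set $D_s^n$, which gives (R1).

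Let $x\notin K_s$, and let $B$ be an open ball with closure in $\inte K_s$. For small $\theta>0$, the open set $(1-\theta)x+\theta B$ contains a point $y\in S\setminus K_s$. Then $y\in(1-\theta)x'+\theta B$ for all $x'$ in a neighbourhood of $x$. For large $n$ we have $B\subset D_s^n$ and $y\notin D_s^n$, so no such $x'$ lies in $D_s^n$. This gives (R2).

\medskip
{\it Step 2: tangent halfspaces.} Call a unit vector $w$ a \emph{regular normal} if it is the only outer unit normal of $K$ at some boundary point. All positive homothets of $K$ have the same regular normals. We claim that, for such a $w$ and any compact $C\subset\{x:\ip wx>h_{K_s}(w)\}$, we have $\mu_n(C)<s$ for large $n$.

Suppose instead that $\mu_n(C)\ge s$ along a subsequence. Let $x_0$ be a boundary point of $K_s$ at which $w$ is the only outer unit normal. By (R2), along a further subsequence there are points $x_n\to x_0$ with $x_n\notin D_s^n$. So there are unit vectors $w_n$ such that $H_n=H(w_n,\ip{w_n}{x_n})$ satisfies $\mu_n(H_n)<s$, and we may assume $w_n\to w'$. Since $H_n$ misses $D_s^n$, (R1) gives $\ip{w'}{y-x_0}\le0$ for all $y\in\inte K_s$. Thus $w'=w$, and $C\subset H_n$ for large $n$, a contradiction.

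By (B2), every point of $\Omega$ lies in one of these open halfspaces. Hence $(\mu_n)$ is bounded on compact subsets of $\Omega$, and so is vaguely relatively compact there. From now on we pass to a subsequence with vague limit $\nu$. The claim yields
\begin{equation}\label{eq:tangent}
\nu\{x:\ip wx>h_{K_s}(w)\}\le s\qquad\text{for all regular normals $w$ and all $s>0$}.
\end{equation}

{\it Step 3: no mass escapes.} Let $H=H(u,a)$ be admissible and let $s>0$. Choose $a'\le a$ such that $H'=H(u,a')$ contains a point $z\in\inte K_s$. Choose $R$ such that $K_s\cap H'\subset(-R,R)^d$. For large $n$, the convex set $D_s^n\cap H'$ contains $z$ by (R1), and misses the boundary of this cube by (R2). It therefore lies in the open cube. Applying (B1) to each of the $2d$ convex sets $H'\cap\{\pm x_j\ge R\}$, we get
\begin{equation}\label{eq:tight}
\limsup_{n\to\infty}\mu_n\big(H\cap\{\|x\|_\infty\ge R\}\big)\le2d(d+1)s.
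\end{equation}
The set $H\cap[-R,R]^d$ is compact in $\Omega$, and $s$ is arbitrary, so $\limsup_n\mu_n(H)\le\nu(H)$.

Conversely, if $s<\Lambda(u,a)$, then $h_{K_s}(u)>a$. So $H$ meets $\inte K_s$, and $\mu_n(H)\ge s$ for large $n$ by (R1). Altogether,
\begin{equation}\label{eq:sandwich}
\Lambda(u,a)\le\liminf_{n\to\infty}\mu_n(H(u,a))\le\limsup_{n\to\infty}\mu_n(H(u,a))\le\nu(H(u,a)).
\end{equation}
It remains to show that the two outer terms are equal. One is continuous in $a$ and the other is monotone, so it is enough to do this for almost every $a$.

If $\gamma>0$ and $K\subset(-R_0,R_0)^d$, the proof of \eqref{eq:tight} works with $\real^d$ in place of $H$ and with $R=R_0s^{-\gamma}$. In that case,
\begin{equation}\label{eq:growth}
\nu\{\|x\|>r\}\le C_0\,r^{-1/\gamma}\qquad\text{for all }r>0.
\end{equation}

{\it Step 4: cases (iii) and (i).} In case (iii), every unit vector $u\in U$ is a regular normal. If $s>\Lambda(u,a)$, then $h_{K_s}(u)<a$, and \eqref{eq:tangent} gives $\nu(H(u,a))\le s$. This settles (iii).

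Now let $\gamma<1$. For $m>0$, set
$$
Z_m=\frac{m^{1-\gamma}}{1-\gamma}\,K\quad(\gamma\ne0),\qquad Z_m=mK+(m-m\log m)\,v\quad(\gamma=0).
$$
This is a positive homothet of $K$, with $h_{Z_m}=\int_0^mh_{K_s}\,ds$. Let $C\subset\Omega$ be compact, with $m=\nu(C)>0$, and let $w$ be a regular normal. By \eqref{eq:tangent}, the decreasing rearrangement of $x\mapsto\ip wx$ on $(C,\nu)$ is at most $h_{K_s}(w)$ at each $s\in(0,m)$. Hence $\int_C\ip wx\,\nu(dx)\le h_{Z_m}(w)$. This holds for every regular normal, so (B2) gives
$$
\int_Cx\,\nu(dx)\in Z_m.
$$
We may now test this inclusion against any direction. For an admissible $H(u,a)$ and a compact $C\subset H(u,a)$,
$$
\int_C(\ip ux-a)\,\nu(dx)\le\int_0^{\nu(C)}(h_{K_s}(u)-a)\,ds\le\int_0^\infty(h_{K_s}(u)-a)_+\,ds.
$$
Let $C$ increase to $H(u,a)$, and apply Fubini's theorem on both sides. We obtain
$$
\int_a^\infty\nu(H(u,b))\,db\le\int_a^\infty\Lambda(u,b)\,db.
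$$
The right side is finite by \eqref{eq:Lambda}, because $\gamma<1$. By \eqref{eq:sandwich}, the integrands satisfy the opposite inequality. They are therefore equal almost everywhere, which settles (i).

\medskip
{\it Step 5: the critical case (ii).} Write $h=h_K$. For $u\ne0$ and $R>1$, set
$$
\Delta_R(u)=\int_{1/R}^R\Big(\nu(H(u,a))-\frac{h(u)}a\Big)\,da,\qquad\Delta(u)=\lim_{R\to\infty}\Delta_R(u).
$$
The integrand is non-negative by \eqref{eq:sandwich}, and we must show that $\Delta=0$.

Let $\calN$ be the closure of the set of regular normals. By \eqref{eq:tangent}, $\nu\{\ip wx>a\}\le h(w)/a$ for regular $w$ and $a>0$. Fatou's lemma extends this to all $w\in\calN$. Hence $\Delta=0$ on $\calN$.

Every $u\neq0$ has a finite decomposition
\begin{equation}\label{eq:decomp}
u=\sum_ic_iw_i,\qquad h(u)=\sum_ic_ih(w_i),\qquad c_i\ge0,\ w_i\in\calN.
\end{equation}
To see this, take $z\in\inte K$ and put $h'=h_{K-z}$. By (B2), $K-z$ is the polar of the compact set $\{w/h'(w):w\in\calN\}$. By the bipolar theorem, $\{h'\le1\}$ is the convex hull of this set and the origin. So $u/h'(u)=\sum_i\theta_iw_i/h'(w_i)$, with $\theta_i\ge0$ and $\sum_i\theta_i\le1$. Sublinearity of $h'$ forces $\sum_i\theta_i=1$. This gives \eqref{eq:decomp} for $h'$, and hence for $h$, since $h-h'$ is linear.

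The first moments used in Step 4 now diverge, both at the origin and at infinity, so we truncate them. Let $\chi(x)=\min\{1,(2-\|x\|)_+\}$, and define
$$
m_R(u)=\int\ip ux_+\big(\chi(x/R)-\chi(Rx)\big)\,\nu(dx),\qquad g_u(x)=\ip ux_+\chi(x)-\min\{\ip ux_+,1\}.
$$
The function $m_R$ is finite and sublinear. The function $g_u$ is bounded, continuous and zero near the origin. Put $\nu_r=r\,\nu(r\,\cdot)$ for $r>0$, and
$$
B_R(u)=\int g_u\,d\nu_R-\int g_u\,d\nu_{1/R}.
$$
Since $\int g_u\,d\nu_r=\int\big(\ip ux_+\chi(x/r)-\min\{\ip ux_+,r\}\big)\,\nu(dx)$, we have
\begin{equation}\label{eq:identity}
m_R(u)=2h(u)\log R+\Delta_R(u)+B_R(u).
\end{equation}
Insert this in the inequality $m_R(u)\le\sum_ic_im_R(w_i)$. By \eqref{eq:decomp} the logarithmic terms cancel, leaving
\begin{equation}\label{eq:defect}
\Delta_R(u)\le\sum_ic_iB_R(w_i)-B_R(u).
\end{equation}
All the measures $\nu_r$ satisfy \eqref{eq:growth} with the same constant. So $B_R(u)$ is bounded in $R$ for each $u$, and \eqref{eq:defect} shows that $\Delta(u)<\infty$. We draw two consequences.

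First, \eqref{eq:identity} gives $h=\lim_Rm_R/(2\log R)$. Since $m_R(u)-m_R(-u)$ is linear in $u$, so is $h(u)-h(-u)$. Thus $K$ has a centre of symmetry. It follows that $\calN=-\calN$, and that $-u=\sum_ic_i(-w_i)$ is again a decomposition of the form \eqref{eq:decomp}. Hence \eqref{eq:defect} also holds with $-u$ and $-w_i$ in place of $u$ and $w_i$.

Second, the family $(\nu_r)$ is relatively compact in $M_0$. Let $\nu'$ be a limit point as $r\to0$ or as $r\to\infty$. For $0<a<b$, the finiteness of $\Delta(u)$ gives, in both limits,
$$
\int_a^b\Big(\nu_r(H(u,y))-\frac{h(u)}y\Big)dy=\int_{ra}^{rb}\Big(\nu(H(u,y))-\frac{h(u)}y\Big)dy\longrightarrow0.
$$
Therefore $\nu'(H(u,y))=h(u)/y$ for all $u\ne0$ and $y>0$, and so
$$
\int(1-\cos\ip\xi x)\,\nu'(dx)=\big(h(\xi)+h(-\xi)\big)\int_0^\infty\frac{1-\cos y}{y^2}\,dy.
$$
By \eqref{eq:growth}, $\nu'$ is a L\'evy measure. Uniqueness in the L\'evy--Khintchine formula shows that its symmetrisation $\nu'+\nu'(-\,\cdot)$ depends only on $K$. It is thus the same for all limit points, at both ends. The function $g_u+g_{-u}$ is even, so
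$$
B_R(u)+B_R(-u)\longrightarrow0\qquad\text{as }R\to\infty,\text{ for every }u\ne0.
$$
Adding \eqref{eq:defect} for $u$ and for $-u$, and letting $R\to\infty$, we get $\Delta(u)+\Delta(-u)\le0$. Hence $\Delta=0$.

In all three cases, every subsequence of $(\mu_n)$ has a further subsequence along which \eqref{eq:sandwich} is a chain of equalities. This proves Proposition~\ref{prop:core} and Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:heavy}}

We need a lemma of Cram\'er--Wold type. Its uniqueness part is known \cite{BDM,BL}; we include a short proof that also deals with integer indices.

\begin{lemma}\label{lem:hom}
Let $\alpha>0$. Let $\nu$ be a measure on $\real^d\setminus\{0\}$ such that $\nu\{\|x\|>r\}\le C_0r^{-\alpha}$ and $\nu(H(u,a))=\ell(u)a^{-\alpha}$ for all $r,a>0$ and $u\ne0$. Then $\nu$ is homogeneous of degree $-\alpha$. If $\alpha$ is not an integer, then $\nu$ is determined by $\ell$.
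\end{lemma}

{\bf Proof.} For $c>0$, the measure $\nu_c=c^\alpha\nu(c\,\cdot)$ satisfies the same hypotheses. Let $k=\lceil\alpha\rceil$ and $T(y)=e^{iy}-\sum_{j<k}(iy)^j/j!$. Write $f\in C_c^\infty(\real^d\setminus\{0\})$ as $f(x)=\int e^{i\ip\xi x}\hat f(\xi)\,d\xi$. The function $\hat f$ decreases rapidly and all its moments vanish. Hence
\begin{equation}\label{eq:ridge}
f(x)=\int T(\ip\xi x)\hat f(\xi)\,d\xi.
\end{equation}
For $0\le q<\alpha<p$, the growth bound gives $\int\min\{|\ip\xi x|^p,|\ip\xi x|^q\}\,\nu(dx)=O(\|\xi\|^\alpha)$.

Suppose that $\alpha$ is not an integer. Since $T(y)=O(\min\{|y|^k,|y|^{k-1}\})$, we may integrate \eqref{eq:ridge} against $\nu$ and exchange the integrals. The integral $\int T(\ip\xi x)\,\nu(dx)$ depends only on $\ell$. So $\nu$ is determined by $\ell$, and in particular $\nu_c=\nu$.

Suppose that $\alpha=k$. Then $T(y)-c^kT(y/c)=O(\min\{|y|^{k+1},|y|^{k-1}\})$. The same argument shows that $\int f\,d\nu-\int f\,d\nu_c$ depends only on $\ell$, $f$ and $c$. Applying this to each $\nu_{c^n}$, we see that the numbers $\int f\,d\nu_{c^n}$, $n\ge0$, form an arithmetic progression. They are bounded, hence constant, so $\nu_c=\nu$. \qed

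\medskip
(a)$\Rightarrow$(b). The function $\rho_K^\alpha$ is the limit depth of the profile $K_s=s^{-1/\alpha}K$. Apply Proposition~\ref{prop:core} to $\mu_n=\pr(t_n\cdot)/V(t_n)$, for an arbitrary sequence $t_n\to\infty$. This gives (b) with $\ell=h_K^\alpha$. We have $\ell(u)+\ell(-u)>0$ because $K$ has non-empty interior.

(b)$\Rightarrow$(a) and \eqref{eq:zonoid}. Put $\mu_t=\pr(t\,\cdot)/V(t)$, so that $\mu_t(H(u,a))\to\ell(u)a^{-\alpha}$ for $a>0$. Using the $2d$ signed coordinate directions, we get $\limsup_t\mu_t\{\|x\|>r\}\le C_0r^{-\alpha}$. So every sequence $t_n\to\infty$ has a subsequence along which $\mu_n=\mu_{t_n}$ converges in $M_0$, and the limit $\nu$ satisfies the hypotheses of Lemma~\ref{lem:hom}. Thus $\nu$ is homogeneous, and its spectral measure $\sigma$ satisfies $\ell(u)=\int\ip u\theta_+^\alpha\sigma(d\theta)$.

Integrating over $u\in S^{d-1}$ shows that $\sigma(S^{d-1})$ does not depend on the subsequence, which gives the limit in \eqref{eq:zonoid}. By Minkowski's inequality, $\ell^{1/\alpha}$ is the support function of a compact convex set $K\ni0$. All widths of $K$ are positive, so it is a convex body. Let $K_s=s^{-1/\alpha}K$.

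If $x\notin K_s$, there is a $u$ with $a:=\ip ux>s^{-1/\alpha}h_K(u)\ge0$. Then $\limsup_nHD(x,\mu_n)\le\ell(u)a^{-\alpha}<s$.

If $x\in\inte K_s$, then $HD(x,\mu_n)\ge s$ for large $n$. Otherwise, along a subsequence, there are unit vectors $u_n\to u$ with $\mu_n(H(u_n,\ip{u_n}x))<s$. This implies $\nu\{y:\ip uy>\ip ux\}\le s$. But $\ip ux<s^{-1/\alpha}h_K(u)$. If $h_K(u)>0$, this open halfspace therefore has mass greater than $s$. If $h_K(u)=0$, it contains the origin and has infinite mass. Both cases are contradictory.

Let $\Gamma=\bigcup_sK_s$, a convex cone. A point $x\in\inte\Gamma$ lies in $\inte K_s$ for all $s<\rho_K(x)^\alpha$, and a point outside $\Gamma$ lies in no $K_s$. The two bounds thus prove the convergence in (a) at every $x\ne0$ outside the nowhere dense set $\partial\Gamma$.

(b)$\Rightarrow$(c). All limit points $\nu$ are full and agree on halfspaces avoiding the origin. They coincide by Lemma~\ref{lem:hom} if $\alpha$ is not an integer, and by (B3) if $\pr$ is supported on $[0,\infty)^d$. The same uniqueness shows that $\nu$ is determined by $\alpha$ and $K$.

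(c)$\Rightarrow$(b). The limit $\nu$ is homogeneous, so it charges no hyperplane avoiding the origin. Hence (b) holds with $\ell(u)=\nu(H(u,1))$. \qed

\subsection{Proof of Theorem~\ref{thm:light}}

By Proposition~\ref{prop:core}, only the uniqueness of $\nu$ remains to be proved. We adapt Strichartz's proof of the support theorem for the Radon transform \cite{Str}. Let $\nu$ be a Radon measure with halfspace masses \eqref{eq:Lambda}. Fix $u\in U$ and $a\in\real$. Choose $\veps>0$ such that $U$ contains the closed ball with centre $u$ and radius $2\veps$, and set
$$W=\{x:\ip ux+\veps\|x\|_\infty\ge a\}.$$
A point of $W$ with $\|x\|_\infty\ge R$ lies in one of the $2d$ halfspaces $H(u\pm2\veps e_j,a+\veps R)$, where $(e_j)$ is the canonical basis. Since $\gamma\le0$, \eqref{eq:Lambda} gives $\nu(W\cap\{\|x\|_\infty\ge R\})\le C e^{-cR}$ for some $c,C>0$ and all $R\ge0$.

For $u'$ near $u$, the function $(\ip{u'}x-a)_+$ vanishes outside $W$. We may therefore differentiate under the integral sign. For every multi-index $\beta$ of order $k$,
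$$
\partial_{u'}^\beta\int(\ip{u'}x-a)_+^{k+1}\,\nu(dx)\Big|_{u'=u}=(k+1)!\int x^\beta(\ip ux-a)_+\,\nu(dx).
$$
The left side is determined by $\Lambda$. So all moments of the finite measure $(\ip ux-a)_+\nu(dx)$ are determined by $\Lambda$. This measure has an exponential moment, hence is characterised by its moments. Letting $a\to-\infty$ determines $\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

The implication (b)$\Rightarrow$(a) follows from Theorem~\ref{thm:heavy} and Remark~\ref{rk:heavy}(1), with $V(t)=t^{-\alpha}$. Assume that (b) fails. We construct a regularly varying $\pr$ whose depth ignores an open set of halfspaces at all large scales. We then change the masses of these halfspaces only.

Let $L=E^T$, and choose $\kappa>0$ such that $\|r^E\|=O(r^\kappa)$ as $r\to0$. Fix an integer $N>d+2/\kappa$, and let $\mu_0$ be the measure with density $(1+\|x\|)^{-N}$. For a finite measure $\mu$ with $\mu\{\|x\|\ge R\}=O(R^{-2/\kappa})$, define
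$$
\nu_\mu(B)=\int_0^\infty\mu(r^{-E}B)\,\frac{dr}{r^2},\qquad F_\mu(u)=\nu_\mu(H(u,1)),\qquad F_\mu(0)=0.
$$
If $B$ is bounded away from the origin, the integrand is $O(\min\{1,r^{-2}\})$, so $\nu_\mu(B)<\infty$. For fixed $u$ and $x$, the analytic function $r\mapsto\ip u{r^Ex}$ tends to $0$ as $r\to0$, so it equals $1$ only on a discrete set. By dominated convergence, $F_\mu$ is continuous on $\real^d$. A change of variable gives
\begin{equation}\label{eq:flow}
F_\mu(t^Lu)=t\,F_\mu(u).
\end{equation}

{\it Step 1: failure of quasi-convexity.} We claim that $F=F_{\mu_0+\eta\delta_{x_0}}$ is not quasi-convex, for a suitable $x_0\in\real^d$ and $\eta>0$.

If $E=I/\alpha$ with $\alpha<1$, take $\eta=1$ and any $x_0\ne0$. Then $F(u)=c\|u\|^\alpha+\ip u{x_0}_+^\alpha$ with $c>0$. If $F$ were quasi-convex, $F^{1/\alpha}$ would be the gauge of a convex body, and $F$ would be locally Lipschitz away from the origin. This is false at any non-zero $u$ orthogonal to $x_0$.

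Now let $E$ be non-scalar, and write $F_0=F_{\mu_0}$. The inner product $\ip u{u'}_*=\int_0^\infty\ip{e^{-sL}u}{e^{-sL}u'}\,ds$ satisfies $\ip{Lu}u_*=\|u\|^2/2$. Let $\bar u$ be a point of least $*$-norm in the non-empty closed set $\{F_0\ge1\}$. For small $\tau>0$, the point $\bar u-\tau L\bar u$ has a smaller $*$-norm, so
$$F_0(\bar u-\tau L\bar u)<F_0(\bar u).$$
Fix such a $\tau$. This condition is open in $\bar u$, and the eigenvectors of $L$ form a nowhere dense set. After moving $\bar u$ slightly, we may therefore assume that $\bar u$ and $L\bar u$ are linearly independent. Choose $x_0$ with $\ip{\bar u}{x_0}=1$ and $\ip{L\bar u}{x_0}=0$. Choose $\eta$ so small that $F(\bar u-\tau L\bar u)<F(\bar u)$.

By continuity, there is a $c>0$ such that $F(u+z-\tau L\bar u)\le F(u)$ whenever $\|u-\bar u\|\le c$ and $\|z\|\le c$. Suppose that $F$ is quasi-convex. Then, for such $u$ and $z$,
\begin{equation}\label{eq:cone}
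F\big(u+\theta(z-\tau L\bar u)\big)\le F(u),\qquad0\le\theta\le1.
\end{equation}
Fix $M>2\tau\|\bar u\|/c$. As $\veps\downarrow0$,
$$
e^{-M\veps L}(1+\veps)\bar u=(1-\veps)\bar u+\frac{M\veps}\tau\,(z_\veps-\tau L\bar u),\qquad z_\veps=\frac{2\tau}M\,\bar u+O(\veps).
$$
For small $\veps$, \eqref{eq:flow} and \eqref{eq:cone} therefore give $F((1+\veps)\bar u)\le e^{M\veps}F((1-\veps)\bar u)$. Hence
$$F((1+\veps)\bar u)-F((1-\veps)\bar u)=O(\veps).$$
This difference is the mass of the slab $\{(1+\veps)^{-1}\le\ip{\bar u}x<(1-\veps)^{-1}\}$. By the choice of $x_0$, we have $\ip{\bar u}{r^Ex_0}=1+O((r-1)^2)$ near $r=1$. So $r^Ex_0$ lies in the slab for all $r$ in an interval around $1$ with length of order $\sqrt\veps$. The mass of the slab is then at least a positive multiple of $\sqrt\veps$, a contradiction. This proves the claim.

\medskip
{\it Step 2: halfspaces that the depth ignores.} Replace $\delta_{x_0}$ by the uniform law on a ball centred at $x_0$. As the radius tends to zero, the corresponding functions $F$ converge pointwise, so the failure of quasi-convexity persists for a small radius. After normalisation, we obtain a probability measure $\mu$ with density at least $c(1+\|x\|)^{-N}$, and a point $u^*$ on a segment $[u_0,u_1]$, such that
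$$F_\mu(u^*)>\max\{F_\mu(u_0),F_\mu(u_1)\}.$$
Define $\pr(B)=\int_1^\infty\mu(r^{-E}B)\,r^{-2}dr$. This probability measure has a positive density, and
\begin{equation}\label{eq:increase}
t\,\pr(t^EB)=\int_{1/t}^\infty\mu(r^{-E}B)\,\frac{dr}{r^2}\ \uparrow\ \nu_\mu(B)\qquad\text{as }t\to\infty.
\end{equation}
So $t\,\pr(t^E\cdot)$ converges in $M_0$ to the full measure $\nu_\mu$. Also, for $x\ne0$, the quantity $t\,HD(t^Ex,\pr)$ is positive, non-decreasing in $t$, and at most $\nu_\mu\{y:\|y\|\ge\|x\|\}$. It thus has a finite positive limit.

By continuity, there are $\delta\in(0,1/3)$ and a closed ball $W\not\ni0$ centred at $u^*$ such that, for $u\in W$ and $u_i'=u_i+u-u^*$,
$$F_\mu(u)>0,\qquad F_\mu(u_i')\le(1-2\delta)F_\mu(u)\quad(i=0,1).$$
The convergence in \eqref{eq:increase} is uniform over $B=H(u,1)$, $u\in W$. So there is a $t_0\ge1$ such that, for $t\ge t_0$ and $u\in W$,
$$\pr(t^EH(u_i',1))\le(1-\delta)\,\pr(t^EH(u,1)),\qquad\pr(t^EH(u,1))\le1/4.$$
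Let $\calG$ consist of the halfspaces $t^EH(u,1)$, with $t\ge t_0$ and $u\in W$, and of the closures of their complements. Then
\begin{equation}\label{eq:slack}
HD(x,\pr)\le(1-\delta)\,\pr(H)\qquad\text{for all }H\in\calG\text{ and }x\in H.
\end{equation}
For the first kind of halfspace, this holds because $u\in[u_0',u_1']$, so that $H(u,1)\subset H(u_0',1)\cup H(u_1',1)$. For the second kind, it holds because $\pr(H)\ge3/4$ and $HD(\cdot,\pr)\le1/2$.

Suppose now that $\Q$ is a probability measure such that
\begin{equation}\label{eq:Q}
\Q\ge(1-\delta)\,\pr,\qquad\Q(H)=\pr(H)\quad\text{for all halfspaces }H\notin\calG.
\end{equation}
Then $\Q$ and $\pr$ have the same depth. Indeed, \eqref{eq:slack} and \eqref{eq:Q} give $\Q(H)\ge HD(x,\pr)$ for every halfspace $H\ni x$. Conversely, since $HD(x,\pr)>0$, \eqref{eq:slack} shows that the infimum defining $HD(x,\pr)$ is approached by halfspaces outside $\calG$, on which $\Q$ and $\pr$ agree.

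\medskip
{\it Step 3: the perturbation.} Choose non-zero real functions $\zeta\in C^\infty(S^{d-1})$ and $\psi\in C_c^\infty((0,\infty))$ such that $\theta/p\in W$ whenever $\theta\in\operatorname{supp}\zeta$ and $p\in\operatorname{supp}\psi$. For $\theta\in S^{d-1}$ and $p,y\in\real$, set
$$
g(\theta,p)=\zeta(\theta)\psi^{(N+1)}(p)+\zeta(-\theta)\psi^{(N+1)}(-p),\qquad\hat\varphi(y\theta)=\int_\real e^{-iyp}g(\theta,p)\,dp.
$$
The function $\hat\varphi$ is well defined on $\real^d$, because $g(-\theta,-p)=g(\theta,p)$ and $\int g(\theta,p)\,dp=0$. It is smooth away from the origin. Its derivatives of order $j$ decrease rapidly at infinity and are $O(\|\xi\|^{N+1-j})$ at the origin. So it is of class $C^N$, with integrable derivatives.

Hence $\hat\varphi$ is the Fourier transform of a function $\varphi$ with $|\varphi(x)|\le C(1+\|x\|)^{-N}$. This function is real, since $g$ is, and we regard it as a signed measure. Its projection on the direction $\theta$ has density $g(\theta,\cdot)$. Therefore
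$$\varphi(\real^d)=0,\qquad\varphi(H(\theta,p))=-\zeta(\theta)\psi^{(N)}(p)\quad(p\ge0).$$
In particular, $G(u)=\varphi(H(u,1))$ is continuous, supported in $W$ and not identically zero. Moreover, $\varphi$ vanishes on all halfspaces other than the $H(u,1)$, $u\in W$, and the closures of their complements.

Fix $u$ with $G(u)\ne0$. The function $r\mapsto G(r^Lu)$ is non-zero and has compact support in $(0,\infty)$. By Fourier uniqueness in the variable $\log r$, there is an $\omega\ne0$ such that
$$J=\int_0^\infty r^{i\omega}G(r^Lu)\,\frac{dr}{r^2}\ne0.$$
Choose $\veps>0$ such that $\veps|\varphi|\le\delta\mu$, and set
$$
\Q(B)=\pr(B)+\veps\int_{t_0}^\infty\sin(\omega\log r)\,\varphi(r^{-E}B)\,\frac{dr}{r^2}.
$$
This is an absolutely continuous probability measure satisfying \eqref{eq:Q}, so it has the same depth as $\pr$. However,
\begin{equation}\label{eq:osc}
t\,\Q(t^EH(u,1))=F_\mu(u)+\veps\operatorname{Im}(t^{i\omega}J)+o(1),
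\end{equation}
which does not converge.

Finally, the function in \eqref{eq:osc} stays between two positive constants for large $t$, and is not slowly varying. If $E=I/\alpha$, it follows that $t\mapsto\Q(H(u,t))$ is of exact order $t^{-\alpha}$ but is not regularly varying. Since $\Q\le(1+\delta)\pr$, the radial tail of $\Q$ is also of exact order $t^{-\alpha}$. So $\Q$ is not MRV. \qed

\subsection{Proof of the sample version}

By (B4) and the Borel--Cantelli lemma, $\sup_H|\pr_n(H)^{1/2}-\pr(H)^{1/2}|=O(\sqrt{\log n/n})$ almost surely. Taking infima over the halfspaces containing a point, we get
$$
\sup_{x\in\real^d}\left|\Big(\frac{HD(t_nx,\pr_n)}{V(t_n)}\Big)^{1/2}-\Big(\frac{HD(t_nx,\pr)}{V(t_n)}\Big)^{1/2}\right|\longrightarrow0\qquad\text{almost surely}.
$$
So \eqref{eq:emp} is equivalent to the convergence in Theorem~\ref{thm:heavy}(a) along the sequence $(t_n)$. In particular, it follows from (a).

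Conversely, if \eqref{eq:emp} holds, Proposition~\ref{prop:core} gives $\pr(\ip uX\ge t_n)/V(t_n)\to h_K(u)^\alpha$. The numerator is monotone in the threshold, and $V(t)/V(t_n)\to1$ uniformly for $t\in[t_n,t_{n+1}]$. Hence (b) holds, and Corollary~\ref{cor:emp} follows from Theorem~\ref{thm:heavy}. \qed

\section{Conclusion}\label{sec:concl}

Halfspace depth does not determine a distribution, but in a wide range of cases it determines the first-order tail. When the limit regions are homothetic and the extreme value index is below one, the depth gives the exact asymptotics of halfspace probabilities. The same is true at index one for bounded regions. The depth then also gives the whole limit measure, for light tails and, with bounded regions, for heavy tails of non-integer index. Among power normalisations, the range in which this Tauberian property holds is now known exactly.

Some cases remain open. We have not treated unbounded shapes with corners at $\gamma=1$, nor light-tailed limits whose regions are not homothetic. Our results are also qualitative. A formal test of regular variation based on the depth would require rates of convergence in Theorem~\ref{thm:main}.

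\begin{thebibliography}{99}
\small
\bibitem{BE} Balkema, G. and Embrechts, P. (2007). \emph{High Risk Scenarios and Extremes: A Geometric Approach}. European Mathematical Society.
\bibitem{BDM} Basrak, B., Davis, R.~A. and Mikosch, T. (2002). A characterization of multivariate regular variation. \emph{Ann. Appl. Probab.} 12, 908--920.
\bibitem{BL} Boman, J. and Lindskog, F. (2009). Support theorems for the Radon transform and Cram\'er--Wold theorems. \emph{J. Theoret. Probab.} 22, 683--710.
\bibitem{BBL} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\bibitem{CEW} Chen, Y., Embrechts, P. and Wang, R. (2022). An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. arXiv:2208.08471.
\bibitem{CFMS} Cl\'emen\c{c}on, S., Fern\'andes, C., Mozharovskyi, P. and Sabourin, A. (2026). Polar depth for potentially heavy-tailed data. arXiv:2606.00343.
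\bibitem{DG} Donoho, D.~L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.} 20, 1803--1827.
\bibitem{ELL} Einmahl, J.~H.~J., Li, J. and Liu, R.~Y. (2015). Bridging centrality and extremity: refining empirical data depth using extreme value statistics. \emph{Ann. Statist.} 43, 2738--2765.
\bibitem{HE} He, Y. and Einmahl, J.~H.~J. (2017). Estimation of extreme depth-based quantile regions. \emph{J. R. Stat. Soc. B} 79, 449--461.
\bibitem{HL} Hult, H. and Lindskog, F. (2006). On Kesten's counterexample to the Cram\'er--Wold device for regular variation. \emph{Bernoulli} 12, 133--142.
\bibitem{IK} Imamura, Y. and Kato, T. (2025). A note on subadditivity of Value at Risks (VaRs): a new connection to comonotonicity. arXiv:2509.12558.
\bibitem{KZ} Kong, L. and Zuo, Y. (2010). Smooth depth contours characterize the underlying distribution. \emph{J. Multivariate Anal.} 101, 2222--2226.
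\bibitem{KM} Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.} 25, 1998--2017.
\bibitem{MS} Meerschaert, M.~M. and Scheffler, H.-P. (2001). \emph{Limit Distributions for Sums of Independent Random Vectors}. Wiley.
\bibitem{Nagy} Nagy, S. (2021). Halfspace depth does not characterize probability distributions. \emph{Statist. Papers} 62, 1135--1139.
\bibitem{NSW} Nagy, S., Sch\"utt, C. and Werner, E.~M. (2019). Halfspace depth and floating body. \emph{Stat. Surv.} 13, 52--118.
\bibitem{Rado} Rado, R. (1946). A theorem on general measure. \emph{J. London Math. Soc.} 21, 291--300.
\bibitem{Res} Resnick, S.~I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.
\bibitem{Rock} Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem{Rva} Rva\v{c}eva, E.~L. (1962). On domains of attraction of multi-dimensional distributions. \emph{Select. Transl. Math. Statist. Probab.} 2, 183--205.
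\bibitem{SKV} Singha, S., Kratz, M. and Vadlamani, S. (2025). Discriminating tail behavior using halfspace depths: population and empirical perspectives. arXiv:2506.01126.
\bibitem{SKV26} Singha, S., Kratz, M. and Vadlamani, S. (2026). Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347.
\bibitem{Str} Strichartz, R.~S. (1982). Radon inversion -- variations on a theme. \emph{Amer. Math. Monthly} 89, 377--384.
\bibitem{SR} Struyf, A. and Rousseeuw, P.~J. (1999). Halfspace depth and regression depth characterize the empirical distribution. \emph{J. Multivariate Anal.} 69, 135--153.
\bibitem{Tukey} Tukey, J.~W. (1975). Mathematics and the picturing of data. \emph{Proc. Int. Congress of Mathematicians (Vancouver, 1974)}, Vol.~2, 523--531.
\end{thebibliography}

\appendix

\section{MRV framework}\label{app:mrv}

Let $M_0$ be the set of measures on $\real^d\setminus\{0\}$ that are finite outside every neighbourhood of the origin. A sequence $\nu_n$ converges to $\nu$ in $M_0$ if $\int f\,d\nu_n\to\int f\,d\nu$ for every bounded continuous $f$ that vanishes near the origin. By Prokhorov's theorem and a diagonal argument, a sequence with $\limsup_n\nu_n\{\|x\|>r\}\le C_0r^{-\alpha}$ for all $r>0$ is relatively compact. A measure is \emph{full} if it is not concentrated on a proper linear subspace.

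The law $\pr$ is MRV with index $\alpha>0$ if, for some $V\in RV_{-\alpha}$, the measures $\pr(t\,\cdot)/V(t)$ converge in $M_0$ to a non-zero limit $\nu$. The limit is homogeneous of degree $-\alpha$, that is, $\nu(c\,\cdot)=c^{-\alpha}\nu$. Every such homogeneous measure has a spectral measure $\sigma$ on $S^{d-1}$, defined by $\nu\{\|x\|>r,\ x/\|x\|\in B\}=r^{-\alpha}\sigma(B)$.

\section{Results used in the proofs}\label{app:tools}

\begin{itemize}
\item[(B1)] {\bf Centrepoint theorem} \cite{Rado}. Every finite measure $\mu$ on $\real^d$ has a point of depth at least $\mu(\real^d)/(d+1)$. Let $C$ be closed and convex, with $\mu(C)>0$. Applying the theorem to the restriction of $\mu$ to $C$ gives a point $x\in C$ with $HD(x,\mu)\ge\mu(C)/(d+1)$.

\item[(B2)] {\bf Tangent halfspaces} \cite[Theorem~18.8]{Rock}. A closed convex set $K$ with non-empty interior is the intersection of the halfspaces $\{x:\ip wx\le h_K(w)\}$, where $w$ ranges over the unit vectors that are the only outer unit normal of $K$ at some boundary point.

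\item[(B3)] {\bf Uniqueness in a cone} \cite[Theorem~D]{BL}. Two measures in $M_0$ that are supported on $[0,\infty)^d$ and agree on all halfspaces avoiding the origin are equal.

\item[(B4)] {\bf Relative deviations} (Vapnik and Chervonenkis; see \cite[Theorem~5.1]{BBL}). With probability at least $1-\delta$, all halfspaces $H$ satisfy
$$
|\pr_n(H)-\pr(H)|\le2\sqrt{\max\{\pr_n(H),\pr(H)\}\,\frac{(d+1)\log(2n+1)+\log(8/\delta)}n}.
$$
\end{itemize}

\end{document}
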